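# Dense Local Optima in Probabilistic Control Problems with an Uncertain Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study how far Pontryagin's principle for a probability of success extends when the drift of a linear system is uncertain. Our main example consists of two harmonic oscillators with frequencies $\xi$ and $\theta\xi$, where $\xi$ is Gaussian. The control drives the first one, and a continuous source vanishing at the initial time drives the second. Success means that their final positions differ by at most one. If $\theta>1$, then for a Baire-generic source and every continuous strongly convex control cost, the locally optimal controls are dense in $L^2$. Thus every closed necessary condition for local optimality holds at all controls. Moreover, the limiting and Clarke subdifferentials of the probability of failure are everywhere the whole space. The threshold is exact: if $\theta\le1$, the controls are unconstrained and the cost is also $C^1$, then the local optima are nowhere dense for every source. The density result also covers a boundary-controlled heat equation.

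**Keywords** Optimal control · Pontryagin maximum principle · Probability functions · Chance constraints · Ensemble control

**Mathematics Subject Classification** 49K15 · 49J52 · 90C15

## 1 Introduction

A control must often be chosen before the parameters of the system are known. A natural measure of its quality is then the probability that the final state reaches a target. Such probability functions are classical in stochastic programming [14], and their basic properties extend to infinite-dimensional decisions [9].

Van Ackooij, Henrion and Zidani [3] proved a Pontryagin principle for costs and constraints involving $\mathbb P[\Psi(\mathbf x(T))\le0]$, where
$$\dot{\mathbf x}=A\mathbf x+B(\xi)u+E(t,\xi).$$
Here $\Psi$ is smooth and convex, and $B,E$ are affine in an elliptical random vector $\xi$. The operator $A$ is deterministic, which makes the terminal inequality convex in $\xi$. They leave uncertainty in $A$ for future work, and suggest that without convexity a subdifferential calculus might still give a nonsmooth Pontryagin principle.

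Several results point in that direction. Clarke subdifferentials and adjoint equations are available for pointwise state constraints that are convex in the uncertainty [1]. Generalized derivatives are known for certain nonconvex events [4]. Ensembles of oscillators with uncertain frequency are a standard model [11], and ensembles with uncertain drift have been treated for averaged and risk-averse costs [15, 16].

On the negative side, a Gaussian probability function with smooth data can be nondifferentiable at a point [2, Prop. 2.2], and can fail to be Lipschitz near a point [10, Example 1]. These are the closest counterexamples known to us. Since they concern an exceptional decision, they leave room for a useful nonsmooth theory.

We construct an obstruction that is present at every control. Consider
$$
\begin{aligned}
\dot x_1&=\xi x_2, & \dot x_3&=\theta\xi\,(x_4+e(t)),\\
\dot x_2&=-\xi x_1+u(t),\qquad & \dot x_4&=-\theta\xi x_3,
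\end{aligned}
\qquad x(0)=0, \tag{1}
$$
where $\xi\sim\mathcal N(0,1)$, $\theta>0$, and $e$ is continuous with $e(0)=0$. The problem is to maximize
$$\mathbb P\big[\,|x_1(1)-x_3(1)|\le1\,\big]-\tfrac12\|u\|^2\qquad\text{over }u\in L^2(0,1). \tag{2}$$
All hypotheses of [3, Theorem 4.3] hold, except that the drift matrix is multiplied by $\xi$. We prove the following dichotomy.

- If $\theta>1$, then for all $e$ in a dense $G_\delta$ set, every control is an $L^2$-limit of local solutions of (2). The same set of sources works for all continuous strongly convex costs.
- If $\theta\le1$, then for every $e$ the local solutions of (2) are nowhere dense. Those whose final state crosses the boundary of the target transversally in $\xi$ satisfy a Pontryagin principle of the type found in [3].

Call a condition on the control *closed* if it defines a closed subset of $L^2$. In the first case, no closed necessary condition for local optimality excludes any control. The same is true of stationarity in the limiting or Clarke sense. We make no claim about conditions that hold only at global optima.

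Baire's theorem has been used before to produce continuous functions with dense local maxima [7] and Lipschitz functions with maximal Clarke subdifferential [5]. There the function itself can be perturbed freely. Here only a source term in a fixed linear system is at our disposal. We choose it so that the terminal error oscillates between the two sides of the target faster than any control can follow. The rigidity that results is the alternation mechanism of Chebyshev approximation [6].

Section 2 sets up a class of systems containing (1). Section 3 studies their probability functions and constructs the sources. Section 4 draws the consequences for optimality conditions, proves the complementary positive result, and treats two examples.

## 2 Formulation of the Problem

We write $L^2=L^2(0,1)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $\mathcal D=C_c^\infty(0,1)$. We fix a norm $|\cdot|_w$ on $L^2$ that induces the weak topology on bounded sets. Let $U\subset\mathbb R$ be a closed interval with $0$ in its interior, possibly $U=\mathbb R$, and let
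$$\mathcal U=\{u\in L^2: u(t)\in U\text{ a.e.}\}.$$

For a parameter $z>0$, consider a plant with state $\mathbf y$ in a Hilbert space $\mathbb H$, together with a reference oscillator:
$$\dot{\mathbf y}=zA\mathbf y+Bu,\qquad \dot w_1=\theta z\,(w_2+e(t)),\qquad \dot w_2=-\theta z w_1. \tag{3}$$
The initial state is zero and $\theta>0$ is fixed. Given $\varphi\in\mathbb H$, the target for $\mathbf x=(\mathbf y,w_1,w_2)$ is $\{\Psi\le 0\}$, where
$$\Psi(\mathbf x)=(\langle\varphi,\mathbf y\rangle_{\mathbb H}-w_1)^2-1.$$

The output of the plant is
$$V_u(z):=\langle\varphi,\mathbf y(1)\rangle_{\mathbb H}=\langle a(z),u\rangle,\qquad a(z)(t)=B^*e^{z(1-t)A^*}\varphi .$$
We identify the source $e$ with $f(s)=e(1-s/\theta)$, an element of the Banach space
$$\mathcal F=\{f\in C([0,\theta]):f(\theta)=0\}$$
with the maximum norm. The output of the reference is
$$W_f(z):=w_1(1)=z\int_0^\theta f(s)\cos(zs)\,ds ,$$
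so $|W_f(z)|\le\theta z\|f\|_\infty$. If $f\in\mathcal F$ is absolutely continuous, then
$$W_f(z)=-\int_0^\theta f'(s)\sin(zs)\,ds. \tag{4}$$
In particular, $W_f(z)=O(1/z)$ for $f$ in the dense subspace $\mathcal S=\mathcal F\cap C^2([0,\theta])$.

The terminal error and the probability of success are
$$Y_{u,f}=V_u-W_f,\qquad J_f(u)=\mathbb P\big[\,|Y_{u,f}(\xi)|\le1\,\big].$$
The following assumptions are in force throughout.

$(\mathbf H_\xi)$ The random variable $\xi$ takes values in $(0,\infty)$, where it has a positive continuous density $q$.

$(\mathbf H_a)$ The plant has the following properties.

(a) The map $a:(0,\infty)\to L^2$ is real analytic and nowhere zero. It tends to $0$ as $z\downarrow0$, and $a_\infty:=\sup_z\|a(z)\|<\infty$.

(b) For every $h\in\mathcal D$, $V_h(z)=o(z^{-2})$ as $z\to\infty$.

(c) There is $\kappa_0\ge0$ such that, for every $v\in L^2\setminus\{0\}$ and $\sigma>0$, the function $V_v$ has at most $\kappa_0\sigma r/\pi+o(r)$ zeros in $[r,(1+\sigma)r]$ as $r\to\infty$. Zeros are counted with multiplicity. In particular, $V_v\not\equiv0$.

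$(\mathbf H_{\mathcal C})$ The cost $\mathcal C:L^2\to\mathbb R$ is continuous, and $\mathcal C-\frac\delta2\|\cdot\|^2$ is convex for some $\delta>0$.

We consider the two problems
$$(\mathcal P_0)\qquad \text{Maximize }\{J_f(u)-\mathcal C(u):u\in\mathcal U\},$$
$$(\mathcal P_1)\qquad \text{Minimize }\{\mathcal C(u):u\in\mathcal U,\ J_f(u)\ge c\}.$$
Local solutions refer to the norm of $L^2$. Assumption $(\mathbf H_a)$ is verified for the next two examples in Section 4.3.

**Example 2.1** (*Harmonic oscillator*) In (1), $a(z)(t)=\sin(z(1-t))$ and $\kappa_0=1$. Since $Y_{u,f}$ is odd in $z$, we may replace $\xi$ by $|\xi|$. Hence every nondegenerate Gaussian law is covered.

**Example 2.2** (*Heat equation with boundary flux control*) The plant is
$$\partial_t\mathbf y=z\,\partial_x^2\mathbf y\ \text{ in }(0,1)^2,\qquad -z\,\partial_x\mathbf y(t,0)=u(t),\qquad \mathbf y(t,1)=0,$$
with $\varphi(x)=x(1-x)$. Here $\kappa_0=0$. The diffusivity may, for instance, be log-normal.

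## 3 Local Behaviour of the Probability Function

### 3.1 Continuity and Derivatives of Truncations

Let $Z(u,f)=\{z>0:|Y_{u,f}(z)|=1\}$. The function $Y_{u,f}$ is analytic and tends to zero as $z\downarrow0$. Therefore $Z(u,f)\cap(0,R]$ is finite for every $R$.

**Lemma 3.1** *If $u_k\rightharpoonup u$ in $L^2$ and $f_k\to f$ in $\mathcal F$, then $Y_{u_k,f_k}\to Y_{u,f}$ in $C^1(I)$ for every compact interval $I\subset(0,\infty)$, and $J_{f_k}(u_k)\to J_f(u)$. Moreover, $J_{f_k}\to J_f$ uniformly on bounded sets.*

*Proof* The sets $a(I)$ and $a'(I)$ are compact in $L^2$, and weak convergence is uniform on compact sets. This gives the first assertion. The second follows by dominated convergence, since $Z(u,f)$ is countable. The third follows from the second by weak sequential compactness of balls. ∎

Define the truncation
$$J_f^R(u)=\mathbb P\big[\xi\le R,\ |Y_{u,f}(\xi)|\le1\big].$$
We call $(u,f)$ *regular up to $R$* if $R\notin Z(u,f)$ and $Y_{u,f}'\ne0$ on $Z(u,f)\cap(0,R)$. Formula (5) below is the one-dimensional case of the classical surface formula [18]. We include a proof because we need a uniform estimate.

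**Lemma 3.2** *Let $(u_0,f_0)$ be regular up to $R$, and put $Y_0=Y_{u_0,f_0}$. Then $J^R_{f_0}$ is $C^1$ near $u_0$, and*
$$\nabla J_{f_0}^R(u_0)=-\sum_{z\in Z(u_0,f_0),\ z<R}\frac{q(z)Y_0(z)}{|Y_0'(z)|}\,a(z). \tag{5}$$
*Moreover, let $\mathbb B$ be a closed ball centred at $u_0$. There are a weak neighbourhood $\mathcal V$ of $u_0$ and $\varepsilon,\Lambda>0$ such that $J_f^R$ is $\Lambda$-Lipschitz on $\mathbb B\cap\mathcal V$ whenever $\|f-f_0\|_\infty\le\varepsilon$.*

*Proof* Choose $r\in(0,R)$ such that $|Y_{u,f}|<1$ on $(0,r]$ for all $u\in\mathbb B$ and $\|f-f_0\|_\infty\le1$. For these pairs,
$$J_f^R(u)=\mathbb P[\xi\le r]+\Pi(Y_{u,f}),\qquad \Pi(Y):=\int_r^R\mathbf 1_{\{|Y(z)|\le1\}}\,q(z)\,dz .$$
The evaluation $(Y,z)\mapsto Y(z)$ is $C^1$ on $C^1([r,R])\times(r,R)$. By the implicit function theorem, for $Y$ near $Y_0$ the solutions of $|Y(z)|=1$ are finitely many simple crossings, each a $C^1$ function of $Y$. Hence $\Pi$ is $C^1$ near $Y_0$, with
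$$D\Pi(Y)H=-\sum_{|Y(z)|=1}\frac{q(z)Y(z)H(z)}{|Y'(z)|}.$$
In particular, $\Pi$ is Lipschitz on a ball around $Y_0$. Both assertions now follow from Lemma 3.1 and the boundedness of the linear map $u\mapsto V_u\in C^1([r,R])$. ∎

### 3.2 Alternation of the Terminal Error

For the rest of Section 3, assume $\theta>\kappa_0$. Fix $\kappa\in(\kappa_0,\theta)$ and put
$$z_j=(j+\tfrac12)\pi/\kappa,\qquad j\ge0 .$$
The inequality $\kappa>\kappa_0$ prevents the output of the plant from alternating along these points.

**Lemma 3.3** *Let $v\in L^2$, $\sigma>0$ and $R_k\to\infty$. Suppose that for every $j$ with $z_j\in\bigcup_k[R_k,(1+\sigma)R_k]$ there is $\zeta_j$ such that*
$$|\zeta_j-z_j|\le\frac{\pi}{3\kappa},\qquad(-1)^jV_v(\zeta_j)\le0 .$$
*Then $v=0$.*

*Proof* Suppose $v\ne0$. For large $k$, the interval $[R_k,(1+\sigma)R_k]$ contains $n\ge\kappa\sigma R_k/\pi-3$ of the points $\zeta_j$, with consecutive indices and in increasing order. Let $P$ be a polynomial equal to $(-1)^j$ at these points.

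For $t>0$, the function $V_v-tP$ has strictly alternating signs there, so it has at least $n-1$ zeros in the interval. Let $t\downarrow0$. By Hurwitz's theorem, $V_v$ has at least $n-1$ zeros in the interval, counted with multiplicity. For large $k$ this contradicts $(\mathbf H_a)$(c). ∎

On the other hand, the inequality $\kappa<\theta$ allows a uniformly small source to produce exact alternation. It is essential that the intervals in the next lemma do not depend on $K$.

**Lemma 3.4** *Let $\varepsilon,R_0>0$. Let $Y_0$ be continuous on $[R_0,\infty)$, with $|Y_0|\le1/4$ and $Y_0(z)=O(1/z)$. There are $\sigma>0$ and a sequence $R_k\to\infty$, $k\ge1$, with the following property. For every integer $K\ge4$ there is $g\in\mathcal S$, with $\|g\|_\infty\le\varepsilon$, such that $Y=Y_0+W_g$ satisfies:*

(i) *$|Y|\le1-1/K$ on $[R_0,\infty)$;*

(ii) *whenever $z_j\in\bigcup_{k=1}^K[R_k,(1+\sigma)R_k]$, there is $\zeta_j\ge R_0$ with $|\zeta_j-z_j|\le\pi/(3\kappa)$ and $Y(\zeta_j)=(-1)^j(1-1/K)$.*

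*Proof* **Step 1: approximate alternation.** Put $\sigma=\min\{1/5,\varepsilon/6\}$. Choose $\chi\in C_c^\infty(1-\sigma,1+2\sigma)$ with $0\le\chi\le1$ and $\chi=1$ on $[1,1+\sigma]$, and define
$$S(x)=-\frac1\pi\int_0^\infty\chi(\lambda)\frac{\sin(\lambda x)}{\lambda}\,d\lambda .$$
This is an odd Schwartz function. It satisfies $\|S\|_\infty\le2\sigma$ and $|S(x)|\le C_S\min\{|x|,|x|^{-1}\}$ for some $C_S$. By Fourier inversion,
$$z\int_{\mathbb R}S(R(s-\kappa))\cos(zs)\,ds=\chi(z/R)\sin(\kappa z),\qquad z,R>0. \tag{6}$$

Choose $L\ge4$ with $4C_SL^{-1/2}\le\sigma$. For $x\ne0$, exactly one of the numbers $L^k|x|$, $k\in\mathbb Z$, lies in $[L^{-1/2},L^{1/2})$. Bounding the other terms by two geometric series gives
$$\sum_{k\in\mathbb Z}|S(L^kx)|\le2\sigma+4C_SL^{-1/2}\le\varepsilon/2. \tag{7}$$

Set $R_k=\rho L^{k-1}$ for $k\ge1$, where $\rho\ge1$ will be large. In the rest of this proof, all constants are independent of $\rho$ and $K$, and all lower bounds imposed on $\rho$ are independent of $K$.

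Take $\omega\in C_c^\infty(0,\theta)$ with $0\le\omega\le1$ and $\omega=1$ near $\kappa$. With $\beta=1-1/K\ge3/4$, put
$$G(s)=\beta\,\omega(s)\sum_{k=1}^KS(R_k(s-\kappa)),\qquad M(z)=\beta\sum_{k=1}^K\chi(z/R_k).$$
Then $G\in\mathcal S$, and $\|G\|_\infty\le\varepsilon/2$ by (7). The terms of $M$ have disjoint supports, so
$$0\le M\le\beta,\qquad M=0\text{ on }(0,\rho/2],\qquad|M'(z)|\le C/\max\{z,\rho\}. \tag{8}$$

Since $1-\omega$ vanishes near $\kappa$ and $S$ is a Schwartz function, the second derivative of $(1-\omega(s))S(R_k(s-\kappa))$ has $L^1(\mathbb R)$-norm at most $C/R_k$. Two integrations by parts and (6) yield
$$|W_G(z)-M(z)\sin(\kappa z)|\le\frac{C}{\rho z},\qquad z>0. \tag{9}$$

**Step 2: interpolating sources.** Convolve $(2\kappa)^{-1}\mathbf 1_{[-\kappa,\kappa]}$ with a narrow even mollifier to obtain an even function $\psi\in C_c^\infty(-\theta,\theta)$. The Schwartz function
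$$\Gamma(x)=\int_{\mathbb R}\psi(s)\cos(xs)\,ds$$
equals $1$ at zero and vanishes at the other integer multiples of $\pi/\kappa$. Define
$$g_j(s)=4\int_s^\theta\psi(\tau)\sin(z_j\tau)\,d\tau .$$
Then $g_j\in\mathcal S$, and integration by parts gives $\|g_j\|_\infty\le C/z_j$. By (4),
$$\Gamma_j(z):=W_{g_j}(z)=\Gamma(z-z_j)-\Gamma(z+z_j).$$
Thus $\Gamma_j(z_j)=1$ and $\Gamma_j(z_i)=0$ for $i\ne j$. Also $|\Gamma_j(z)|+|\Gamma_j'(z)|\le C(1+|z-z_j|)^{-2}$ for $z>0$. Consequently,
$$\sum_j|\Gamma_j(z)|\le C,\qquad\sum_j\frac{|\Gamma_j'(z)|}{z_j}\le\frac{C_1}{z}. \tag{10}$$
For the second bound, the terms with $z_j\ge z/2$ contribute $O(1/z)$. There are $O(z)$ other terms, each of size $O(z^{-2})$.

**Step 3: exact alternation.** Let
$$I_j=\Big[z_j-\frac{\pi}{2\kappa},\,z_j+\frac{\pi}{2\kappa}\Big],\qquad \mathcal I=\{j:M(z_j)\ge1/4\}.$$
The intervals $I_j$ cover $(0,\infty)$, and $\mathcal I$ is finite. For $j\in\mathcal I$ we have $z_j\ge\rho/2$, so $I_j\subset[\max\{R_0,z_j/2\},\infty)$ when $\rho$ is large.

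Note that $(-1)^j\sin(\kappa z)=\cos(\kappa(z-z_j))$. By (8), (9) and $Y_0=O(1/z)$, there is $C_2$ such that
$$\big|(-1)^j(Y_0+W_G)(z)-M(z_j)\cos(\kappa(z-z_j))\big|\le C_2/z_j,\qquad j\in\mathcal I,\ z\in I_j .$$
Put $b=C_2+1$ and $Q=\prod_{j\in\mathcal I}[-b/z_j,b/z_j]$. For $\alpha\in Q$, define
$$g^\alpha=G+\sum_{j\in\mathcal I}(-1)^j\alpha_jg_j,\qquad Y^\alpha=Y_0+W_{g^\alpha}.$$
The interpolation property and (10) show that, for $j\in\mathcal I$ and $z_j+x\in I_j$,
$$\big|(-1)^jY^\alpha(z_j+x)-M(z_j)\cos(\kappa x)-\alpha_j\big|\le\frac{C_2+2bC_1|x|}{z_j}. \tag{11}$$

Consider the continuous functions
$$\Phi_j(\alpha)=\max_{I_j}\,(-1)^jY^\alpha-M(z_j),\qquad j\in\mathcal I.$$
Taking $x=0$ in (11) gives $\Phi_j(\alpha)-\alpha_j\ge-C_2/z_j$. For an upper bound, use $M(z_j)\ge1/4$ and $\cos y\le1-y^2/3$ for $|y|\le\pi/2$. For large $\rho$,
$$\Phi_j(\alpha)-\alpha_j\le\frac{C_2}{z_j}+\max_{x\in\mathbb R}\Big(\frac{2bC_1|x|}{z_j}-\frac{\kappa^2x^2}{12}\Big)=\frac{C_2}{z_j}+\frac{12b^2C_1^2}{\kappa^2z_j^2}\le\frac b{z_j}.$$
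Hence $\alpha\mapsto\alpha-\Phi(\alpha)$ maps $Q$ into itself. Brouwer's theorem provides $\alpha\in Q$ with $\Phi(\alpha)=0$. We take $g=g^\alpha$ and $Y=Y^\alpha$.

**Step 4: verification.** For large $\rho$,
$$\|g\|_\infty\le\varepsilon/2+C\sum_{z_j\ge\rho/2}z_j^{-2}\le\varepsilon .$$
If $j\in\mathcal I$, then (11) and $\Phi_j(\alpha)=0$ give
$$-C/\rho\le(-1)^jY\le M(z_j)\le\beta\quad\text{on }I_j.$$
If $j\notin\mathcal I$, then (8)–(10) give
$$|Y|\le|Y_0|+M(z_j)+C/\rho\le\tfrac12+C/\rho\quad\text{on }I_j\cap[R_0,\infty).$$
As $\beta\ge3/4$, this proves (i) for large $\rho$.

For the indices in (ii), $M(z_j)=\beta$. Let $\zeta_j$ maximize $(-1)^jY$ on $I_j$. Then $(-1)^jY(\zeta_j)=\beta$, and (11) implies $\cos(\kappa(\zeta_j-z_j))\ge1-C/\rho\ge1/2$. This proves (ii). ∎

### 3.3 Traps

Set $r_0=1/(4a_\infty)$, and let $\mathbb B(u_0)$ be the closed ball of radius $r_0$ around $u_0$.

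**Definition 3.1** Let $u_0\in L^2$ and let $\ell\ge1$ be an integer. A source $f$ has a *trap of order $\ell$ at $u_0$* if there are $\lambda\in(0,1)$ and a continuous convex function $m:L^2\to\mathbb R$, with $m(u_0)<0$, such that $N=\{u\in\mathbb B(u_0):m(u)\le0\}$ satisfies
$$|u-u_0|_w\le1/\ell\quad\text{for all }u\in N, \tag{12a}$$
$$\inf\big\{J_f(u+\lambda(u_0-u))-J_f(u):u\in N,\ m(u)=0\big\}>\ell\lambda . \tag{12b}$$
Here $\inf\emptyset=+\infty$. The set of such sources is denoted by $\mathcal O(u_0,\ell)$.

The set $\mathcal O(u_0,\ell)$ is open in $\mathcal F$. Indeed, by the last assertion of Lemma 3.1, the same $m$ and $\lambda$ work for nearby sources.

**Proposition 3.1** *Let $u_0\in\mathcal D$, $f_0\in\mathcal S$ and $\ell\ge1$. Let $R_0>0$ satisfy $\sup_{z\ge R_0}|Y_{u_0,f_0}(z)|<1/4$, as every sufficiently large $R_0$ does. Then $f_0$ is a limit of sources $f\in\mathcal S\cap\mathcal O(u_0,\ell)$ with $|Y_{u_0,f}|\le1$ on $[R_0,\infty)$.*

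*Proof* **Step 1: choice of the sources.** Take a nonzero function $\phi\ge0$ in $C_c^\infty(0,\min\{\theta,1/R_0\})$. Then $W_\phi$ is bounded, and it is positive on $(0,R_0]$. For small $t$, replacing $f_0$ by $f_0+t\phi$ preserves the assumption on $R_0$. The new pair is regular up to $R_0$ unless $t$ is a critical value of one of the functions $(Y_{u_0,f_0}\pm1)/W_\phi$ on $(0,R_0)$. By Sard's theorem, we may therefore assume that $(u_0,f_0)$ is regular up to $R_0$.

Take $\mathcal V,\varepsilon,\Lambda$ from Lemma 3.2, with $R=R_0$ and $\mathbb B=\mathbb B(u_0)$. We may decrease $\varepsilon$ at will, and we require $\theta R_0\varepsilon\le1/4$. Apply Lemma 3.4 to $Y_0=Y_{u_0,f_0}$. For each $K\ge4$ it gives a function $g$ and points $\zeta_j^K$. Put $f_K=f_0-g\in\mathcal S$, so that $Y_{u_0,f_K}=Y_0+W_g$. It remains to prove that $f_K\in\mathcal O(u_0,\ell)$ for some $K$.

We have $|Y_{u_0,f_K}(R_0)|\le1/2$. Since $Y_{u_0,f_K}$ tends to zero at infinity, there is $R_K'>R_0$, larger than all $\zeta_j^K$, with $|Y_{u_0,f_K}(R_K')|\le1/2$. By the choice of $r_0$,
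$$|Y_{u,f_K}(R_0)|\le\tfrac34,\qquad|Y_{u,f_K}(R_K')|\le\tfrac34\qquad\text{for all }u\in\mathbb B(u_0). \tag{13}$$
Define
$$m_K(u)=\max_{[R_0,R_K']}|Y_{u,f_K}|,\qquad N_K=\{u\in\mathbb B(u_0):m_K(u)\le1+1/K\}.$$
The function $m_K$ is continuous and convex, and $m_K(u_0)\le1-1/K$.

**Step 2: the sets $N_K$ shrink weakly to $u_0$.** Suppose that $\sup_{u\in N_K}|u-u_0|_w$ does not tend to zero. Along a subsequence there are $u_K\in N_K$ with $u_K-u_0\rightharpoonup v\ne0$.

Fix $j$ with $z_j\in\bigcup_{k\ge1}[R_k,(1+\sigma)R_k]$. For large $K$, Lemma 3.4(ii) gives
$$(-1)^jV_{u_K-u_0}(\zeta_j^K)\le(1+1/K)-(1-1/K)=2/K.$$
Let $\zeta_j$ be a cluster point of $\zeta_j^K$ along the subsequence. Then $|\zeta_j-z_j|\le\pi/(3\kappa)$, and $(-1)^jV_v(\zeta_j)\le0$ by Lemma 3.1. Lemma 3.3 now yields $v=0$, a contradiction.

We can thus fix $K$ such that $N_K\subset\mathcal V$ and $|u-u_0|_w\le1/\ell$ on $N_K$. Write $f=f_K$ and $I=[R_0,R_K']$.

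**Step 3: the gain of probability at the boundary.** For $0<t<1/K$, put $m=m_K-1-t$ and $\lambda=Kt$. The corresponding set $N$ is contained in $N_K$, so (12a) holds.

Let $u\in N$ with $m(u)=0$, and put $u'=u+\lambda(u_0-u)\in N$. We compare $u'$ and $u$ on three ranges of $z$.

On $(0,R_0]$, Lemma 3.2 shows that passing from $u$ to $u'$ loses probability at most $\Lambda r_0\lambda$.

On $[R_K',\infty)$, the control $u_0$ succeeds for every $z$. By convexity, $u'$ succeeds wherever $u$ does.

On $I$, the control $u'$ succeeds for every $z$, because
$$m_K(u')\le(1-\lambda)(1+t)+\lambda(1-1/K)\le1 .$$
By (13), $|Y_{u,f}|$ attains its maximum $1+t$ at an interior point $z^*$ of $I$, where $Y_{u,f}'(z^*)=0$. Let $D>0$ bound $|Y_{u,f}''|$ on $I$, uniformly for $u\in\mathbb B(u_0)$. Then $|Y_{u,f}(z)|>1$ whenever $z\in I$ and $|z-z^*|<\sqrt{2t/D}$. By (13) again, this whole neighbourhood of $z^*$ lies in $I$.

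Adding the three contributions, we obtain
$$J_f(u')-J_f(u)\ge2\big(\min_Iq\big)\sqrt{2t/D}-\Lambda r_0Kt .$$
The right-hand side does not depend on $u$, and it exceeds $\ell Kt=\ell\lambda$ for small $t$. This proves (12b). ∎

Fix a countable set $\mathcal D_0\subset\mathcal D$ that is dense in $\mathcal D$ for the maximum norm, and define
$$\mathcal F_*=\bigcap_{u_0\in\mathcal D_0}\ \bigcap_{\ell\ge1}\mathcal O(u_0,\ell).$$
This set depends neither on the cost $\mathcal C$ nor on $U$.

**Theorem 3.2** *If $\theta>\kappa_0$, then $\mathcal F_*$ is a dense $G_\delta$ subset of $\mathcal F$. It contains a source $f$ with $|W_f(z)|\le1+1/z$ for all $z>0$.*

*Proof* Each $\mathcal O(u_0,\ell)$ is open, and it is dense by Proposition 3.1. Baire's theorem gives the first assertion.

For the second, let
$$\mathcal S_1=\{f\in\mathcal S:|W_f(z)|<1+1/z\text{ for all }z>0\}.$$
This set contains $0$. Given $f_0\in\mathcal S_1$, $u_0\in\mathcal D_0$ and $\ell$, apply Proposition 3.1 with $R_0$ so large that $|V_{u_0}(z)|<1/z$ for $z\ge R_0$. The resulting sources satisfy
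$$|W_f|\le|Y_{u_0,f}|+|V_{u_0}|<1+1/z\quad\text{on }[R_0,\infty).$$
On $(0,R_0]$, the function $1+1/z-|W_{f_0}(z)|$ has a positive infimum, while $|W_f-W_{f_0}|\le\theta R_0\|f-f_0\|_\infty$. Hence $f\in\mathcal S_1$ once $f$ is close to $f_0$.

Each $\mathcal O(u_0,\ell)$ therefore meets the closure of $\mathcal S_1$ in a relatively open dense set. Baire's theorem in this closure completes the proof. ∎

## 4 Analysis of the Control Problem

**Theorem 4.1** *Assume $(\mathbf H_\xi)$, $(\mathbf H_a)$ and $\theta>\kappa_0$, and let $f\in\mathcal F_*$. For every cost satisfying $(\mathbf H_{\mathcal C})$ and every closed interval $U$ with $0$ in its interior, the local solutions of $(\mathcal P_0)$ are dense in $\mathcal U$.*

*Proof* By truncation, mollification and multiplication by a factor slightly below one, every element of $\mathcal U$ is an $L^2$-limit of functions in $\mathcal D$ with values in the interior of $U$. Hence $\mathcal D_0\cap\mathcal U$ is dense in $\mathcal U$. It suffices to approximate a given $u_0\in\mathcal D_0\cap\mathcal U$.

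For each $\ell$, take a trap of order $\ell$ at $u_0$, with data $m^\ell,\lambda^\ell,N^\ell$. The set $N^\ell\cap\mathcal U$ is convex and weakly compact, and it contains $u_0$. By Lemma 3.1, $J_f-\mathcal C$ is weakly sequentially upper semicontinuous. It therefore attains its maximum over this set at some $u_\ell$. By (12a), $u_\ell\rightharpoonup u_0$.

Let $u^*$ be a subgradient of $\mathcal C$ at $u_0$. Strong convexity and the maximality of $u_\ell$ give
$$\frac\delta2\|u_\ell-u_0\|^2\le\mathcal C(u_\ell)-\mathcal C(u_0)-\langle u^*,u_\ell-u_0\rangle\le J_f(u_\ell)-J_f(u_0)-\langle u^*,u_\ell-u_0\rangle .$$
The right-hand side tends to zero. Thus $u_\ell\to u_0$ strongly, and $u_\ell$ is interior to $\mathbb B(u_0)$ for large $\ell$.

Suppose that $m^\ell(u_\ell)=0$ for some $\ell>r_0\|u^*\|$. The control $u'=u_\ell+\lambda^\ell(u_0-u_\ell)$ belongs to $N^\ell\cap\mathcal U$, and
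$$\mathcal C(u')-\mathcal C(u_\ell)\le\lambda^\ell\big(\mathcal C(u_0)-\mathcal C(u_\ell)\big)\le\lambda^\ell r_0\|u^*\|<\ell\lambda^\ell .$$
Together with (12b), this contradicts the maximality of $u_\ell$.

For large $\ell$, then, $u_\ell$ is an interior point of $N^\ell$. It is consequently a local solution of $(\mathcal P_0)$. ∎

We write $\partial^F,\partial^M,\partial^C$ for the Fréchet, limiting and Clarke subdifferentials. For a continuous function on $L^2$, the set $\partial^M$ at $u$ consists of the weak limits of Fréchet subgradients at points tending to $u$, and $\partial^M\subset\partial^C$; see [13] and [10, Section 2.2].

**Corollary 4.2** *Under the assumptions of Theorem 4.1, every closed condition that holds at all local solutions of $(\mathcal P_0)$ holds on all of $\mathcal U$. Moreover,*
$$\partial^M(-J_f)(u)=\partial^C(-J_f)(u)=L^2\qquad\text{for every }u\in L^2 .$$
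*In particular, $J_f$ is not Lipschitz on any nonempty open set.*

*Proof* The first assertion restates density. For the second, fix $u,u^*\in L^2$ and apply Theorem 4.1 with $U=\mathbb R$ and $\mathcal C(v)=\frac12\|v-u\|^2-\langle u^*,v\rangle$. There are local minimizers $u_k\to u$ of $-J_f+\mathcal C$. Thus $u^*-(u_k-u)\in\partial^F(-J_f)(u_k)$, and so $u^*\in\partial^M(-J_f)(u)$. Finally, a locally Lipschitz function has bounded limiting subdifferentials. ∎

Any upper estimate of these subdifferentials in terms of adjoint states must therefore be all of $L^2$. A Pontryagin principle obtained by inserting such an estimate into Fermat's rule is satisfied by every admissible control.

### 4.1 The Chance-Constrained Problem

**Corollary 4.3** *Under the assumptions of Theorem 4.1, for every $u\in\mathcal U$ there are $u_k\to u$ and $c_k\to J_f(u)$ such that $u_k$ is a local solution of $(\mathcal P_1)$ at level $c_k$.*

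*Proof* Take local solutions $u_k\to u$ of $(\mathcal P_0)$ and put $c_k=J_f(u_k)$. If $v\in\mathcal U$ is near $u_k$ and $J_f(v)\ge c_k$, then $\mathcal C(v)-\mathcal C(u_k)\ge J_f(v)-J_f(u_k)\ge0$. ∎

Thus a necessary condition for local optimality in $(\mathcal P_1)$ that is closed in the pair $(u,c)$ holds whenever the chance constraint is active. For comparison, with a deterministic drift and Gaussian $\xi$, the same target gives a two-sided linear chance constraint. It is convex for $c\in[1/2,1)$ by [12, Theorem 1].

### 4.2 Pontryagin's Principle Under a Qualification Condition at Infinity

We now allow any $\theta>0$, fix $f\in\mathcal F$, and omit $f$ from the notation. The next assumption asks for one control direction that pushes the final state inward for all large critical values of the parameter.

$(\mathbf H_\infty)$ There are $\bar v\in L^2$ and $\eta\in(0,1/2]$ such that $W(z)V_{\bar v}(z)\ge z^{-2}$ for all sufficiently large $z$ with $\big||W(z)|-1\big|\le\eta$.

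Call $u$ *regular* if $Y_u'\ne0$ on all of $Z(u)$. Write (3) as $\dot{\mathbf x}_z=z\mathbf A\mathbf x_z+\mathbf Bu+E(t,z)$. For regular $u$ and $z\in Z(u)$, define the adjoint state by
$$-\dot{\boldsymbol p}_z=z\mathbf A^*\boldsymbol p_z,\qquad \boldsymbol p_z(1)=-\frac{q(z)}{|\partial_z\Psi(\mathbf x_z(1))|}\nabla\Psi(\mathbf x_z(1)).$$
With $\mu_z=q(z)/|Y_u'(z)|$, this gives $\mathbf B^*\boldsymbol p_z=-\mu_zY_u(z)a(z)$.

**Theorem 4.4** *Assume $(\mathbf H_\xi)$, $(\mathbf H_a)$, $(\mathbf H_{\mathcal C})$ and $(\mathbf H_\infty)$. Let $U=\mathbb R$ and let $\mathcal C$ be $C^1$. Denote by $\mathcal L$ the closure of the set of local solutions of $(\mathcal P_0)$.*

(i) *Every regular $u\in\mathcal L$ satisfies*
$$\langle\nabla\mathcal C(u),h\rangle=\sum_{z\in Z(u)}\langle\mathbf B^*\boldsymbol p_z,h\rangle\qquad\text{for all }h\in\mathcal D, \tag{14}$$
*and the series converges absolutely.*

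(ii) *The regular controls are dense in $L^2$, and $\mathcal L$ has empty interior.*

*Proof* (i) By $(\mathbf H_a)$(a),(b) and the density of $\mathcal D$, we have $V_u(z)\to0$ as $z\to\infty$. Fix $h\in\mathcal D$ and put $d=\bar v+h$. Let $R\notin Z(u)$ be so large that $(\mathbf H_\infty)$ applies on $[R,\infty)$ and
$$|V_u(z)|\le\eta/4,\qquad|V_h(z)|\le\tfrac23z^{-2}\qquad(z\ge R).$$
Let $u'\in L^2$ and $t>0$ satisfy $a_\infty\|u'-u\|\le\eta/4$ and $ta_\infty\|d\|\le\eta/2$. We claim that, for $z\ge R$,
$$|Y_{u'}(z)|\le1\quad\Longrightarrow\quad|Y_{u'+td}(z)|\le1. \tag{15}$$
This is clear if $|Y_{u'}(z)|\le1-\eta/2$. Otherwise, $|V_{u'}(z)|\le\eta/2$ implies that $\big||W(z)|-1\big|\le\eta$ and that $Y_{u'}(z)$ and $W(z)$ have opposite signs. Since
$$W(z)V_d(z)\ge z^{-2}-\tfrac32|V_h(z)|\ge0,$$
we get $Y_{u'}(z)V_d(z)\le0$. As $t|V_d(z)|\le1/4$, this proves (15).

By (15), $J-J^R$ does not decrease from $u'$ to $u'+td$. If $u'$ is a local solution close to $u$, Lemma 3.2 therefore gives $\langle\nabla J^R(u')-\nabla\mathcal C(u'),d\rangle\le0$. Letting $u'\to u$, we obtain
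$$\sum_{z\in Z(u),\ z<R}\langle\mathbf B^*\boldsymbol p_z,\bar v+h\rangle\le\langle\nabla\mathcal C(u),\bar v+h\rangle \tag{16}$$
for all large $R\notin Z(u)$.

First take $h=0$. For large $z\in Z(u)$,
$$\langle\mathbf B^*\boldsymbol p_z,\bar v\rangle=\mu_z\frac{W(z)V_{\bar v}(z)}{|W(z)|}\ge\tfrac23\mu_zz^{-2}.$$
Hence $\sum_z\langle\mathbf B^*\boldsymbol p_z,\bar v\rangle$ converges and $\sum_z\mu_zz^{-2}<\infty$. By $(\mathbf H_a)$(b), the series in (14) converges absolutely. Now replace $h$ by $sh$ in (16) and let $R\to\infty$. Since $s\in\mathbb R$ is arbitrary, (14) follows.

(ii) Let $u,h\in L^2$, and suppose that $V_h$ and $Y_u'$ have no common zero in $Z(u)$. Then $u+th$ is regular for almost every $t$. Indeed, on $\{V_h\ne0\}$ we apply Sard's theorem to $(\pm1-Y_u)/V_h$. A zero $z$ of $V_h$ belongs to $Z(u+th)$ only if it belongs to the countable set $Z(u)$, and then $Y_u'(z)+tV_h'(z)$ vanishes for at most one $t$.

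For any $u$, such an $h$ exists, because the countably many hyperplanes $a(z)^\perp$, $z\in Z(u)$, do not cover $L^2$. Hence regular controls are dense. If $u$ is regular, every $h$ qualifies.

Suppose now that $\mathcal L$ contains a closed ball of radius $\varepsilon>0$. We may assume that its centre $u$ is regular. Fix $h\in\mathcal D$ with $\|h\|=1$, and choose $R_n\to\infty$ outside $Z(u)$. For almost every $t\in[-\varepsilon,\varepsilon]$, the control $u+th$ is regular and no $R_n$ belongs to $Z(u+th)$. For these $t$, (5) and (14) give
$$\langle\nabla\mathcal C(u+th),h\rangle=\lim_{n\to\infty}\frac{d}{dt}J^{R_n}(u+th).$$

For fixed $z$, the indicator of $|Y_u(z)+tV_h(z)|\le1$ has total variation at most $2$ in $t$. It is constant on $[-\varepsilon,\varepsilon]$ unless $\big||Y_u(z)|-1\big|\le\varepsilon|V_h(z)|$. Integrating in $z$ bounds the total variation of $t\mapsto J^{R_n}(u+th)$, uniformly in $n$. Strong convexity and Fatou's lemma then yield
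$$\delta\varepsilon^2\le\int_{-\varepsilon}^{\varepsilon}|\langle\nabla\mathcal C(u+th),h\rangle|\,dt\le2\,\mathbb P\Big[\big||Y_u(\xi)|-1\big|\le\varepsilon|V_h(\xi)|\Big].$$
Let $h$ run through an orthonormal sequence in $\mathcal D$. Then $V_h\to0$ pointwise, and the right-hand side tends to zero because $Z(u)$ is countable. This is a contradiction. ∎

**Remark 4.1** (*On the size of the reference output*) If $\limsup_{z\to\infty}|W_f(z)|<1$, then $(\mathbf H_\infty)$ holds vacuously for small $\eta$. By (4), this covers every absolutely continuous source in $\mathcal F$. When $\theta>\kappa_0$, the strict inequality cannot be relaxed: Theorems 3.2 and 4.1 give a source with $\limsup_{z\to\infty}|W_f(z)|\le1$ and dense local solutions.

### 4.3 The Two Examples

**Harmonic oscillator.** Conditions (a) and (b) of $(\mathbf H_a)$ are immediate for Example 2.1. For (c), we use Titchmarsh's theorem [17]: if $F\in L^1(\mathbb R)$ is nonzero and the convex hull of its support is a bounded interval of length $l$, then its Fourier transform has $lr/\pi+o(r)$ complex zeros of modulus at most $r$, counted with multiplicity.

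Up to a constant factor, $V_v$ is the Fourier transform of the odd extension of $\tau\mapsto v(1-\tau)$. Thus $l\le2$, and the zeros are symmetric about the origin. Subtracting the counts at radii $(1+\sigma)r$ and $r-1$, and dividing by two, gives (c) with $\kappa_0=1$.

**Theorem 4.5** *Consider system (1) with a nondegenerate Gaussian $\xi$. Let $U=\mathbb R$, and let $\mathcal C$ be $C^1$ and strongly convex.*

(i) *If $\theta>1$, the local solutions of $(\mathcal P_0)$ are dense in $L^2$ for every $f$ in the dense $G_\delta$ set $\mathcal F_*$.*

(ii) *If $0<\theta\le1$, they are nowhere dense for every $f\in\mathcal F$. The regular ones satisfy (14), with $q$ the density of $|\xi|$.*

*Proof* Part (i) follows from Theorems 3.2 and 4.1. For (ii), it suffices by Theorem 4.4 to verify $(\mathbf H_\infty)$. Extend $f$ by zero to $[0,1]$, choose $h\in\mathcal D$ with $\int_0^1h=\int_0^1f$, and define
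$$\bar v(1-\tau)=8\int_0^\tau(f-h)(s)\,ds .$$
This function vanishes at both endpoints. Integration by parts gives
$$V_{\bar v}(z)=\frac8z\int_0^1(f-h)(\tau)\cos(z\tau)\,d\tau=\frac{8W_f(z)+o(1)}{z^2}.$$
If $1/2\le|W_f(z)|\le3/2$, then $W_f(z)V_{\bar v}(z)\ge(2+o(1))z^{-2}$. Hence $(\mathbf H_\infty)$ holds with $\eta=1/2$. ∎

For problem (2), the remaining hypotheses of [3] are easily checked. The source is continuous in time and linear in $\xi$, and $\Psi$ is a convex quadratic. The terminal function $Y_{u,f}(z)^2-1$ equals $-1$ at the mean $z=0$ for every control. Its gradient in $u$ grows at most linearly in $|z|$, locally uniformly in $u$, so the Gaussian growth condition of [3] holds. Only the assumption of a deterministic drift fails.

**Heat equation.** In Example 2.2, expand in the eigenfunctions $\sqrt2\cos(\omega_kx)$, where $\omega_k=(k+\frac12)\pi$. The modes satisfy $\dot y_k=-z\omega_k^2y_k+\sqrt2\,u$. Hence $a(z)(t)=H(z(1-t))$, where
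$$H(s)=\sum_{k\ge0}\gamma_ke^{-\omega_k^2s},\qquad\gamma_k=2\int_0^1\varphi(x)\cos(\omega_kx)\,dx=O(\omega_k^{-2}).$$
The function $H$ is bounded, holomorphic and not identically zero on $\operatorname{Re}s>0$. It decays exponentially on the positive axis, and $H(0+)=\sum_k\gamma_k=\varphi(0)=0$. This gives (a) and (b).

For $0<s<1/2$, Fubini's theorem yields
$$\int_0^\infty z^{s-1}V_v(z)\,dz=\Big(\int_0^\infty z^{s-1}H(z)\,dz\Big)\Big(\int_0^1(1-t)^{-s}v(t)\,dt\Big).$$
The first factor is the Mellin transform of a nonzero function, so its zeros are isolated. If $V_v\equiv0$, the second factor therefore vanishes on $\operatorname{Re}s<1/2$ by analytic continuation. Taking $s=0,-1,-2,\dots$ gives $v=0$.

For $v\ne0$, then, $V_v$ is a nonzero bounded holomorphic function on the right half-plane. Its zeros satisfy the Blaschke condition $\sum\operatorname{Re}z/(1+|z|^2)<\infty$ [8, Chapter 11]. In particular, only $o(r)$ of them lie in $[r,(1+\sigma)r]$. Condition (c) holds with $\kappa_0=0$, so Theorem 4.1 and its corollaries apply for every $\theta>0$.

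## 5 Conclusion

A single random factor in the drift of a four-dimensional linear system can make the locally optimal controls dense, even with a convex target and a quadratic cost. Under the remaining hypotheses of [3] alone, Pontryagin's principle therefore has no informative extension to uncertain drifts as a closed necessary condition for local optimality. Limiting and Clarke stationarity do not provide one either. For two oscillators with unconstrained controls and a $C^1$ strongly convex cost, the obstruction can occur exactly when the reference is faster than the plant.

Our sources are obtained by a category argument and are not absolutely continuous. The construction also uses the unbounded support of $\xi$, and it gives no lower bound on the depth of the local optima. It remains open which Hölder regularity of the source rules out density, and whether a similar phenomenon occurs for bounded targets.
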